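# PORTFOLIO RISK MEASUREMENT VIA MULTILEVEL STOCHASTIC MESH UNDER LOGARITHMIC MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under polynomial moment conditions on the likelihood ratio, stochastic mesh estimators of portfolio risk have a mean squared error (MSE) of order $k^{-1}$. Here $k$ counts simulated scenarios and inner paths, and weight evaluations are not charged. For the probability of a large loss, we propose a multilevel mesh with average weight that needs only a logarithmic moment. Suppose that the payoff has a moment of order $a>2$ and the positive part of the log-likelihood ratio has a moment of order $b$. If $1/a+1/b<1/2$, the MSE is $O(k^{-1})$ with expected budget $O(k)$ at every threshold satisfying a local form of these conditions, and hence at almost every threshold. If $1/a+1/b\ge 1/2$, no procedure that simulates inner paths from scenarios attains this rate uniformly under the local conditions. For bounded payoffs under a margin condition, we also determine the minimax MSE up to constants.

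## 1 INTRODUCTION

Measuring the risk of a derivative portfolio usually takes two levels of simulation. Outer scenarios describe the market at the risk horizon, and inner paths revalue the portfolio in each scenario. With a budget of $k$ samples, the standard procedure has an MSE of order $k^{-2/3}$ (Gordy and Juneja 2010), whereas ordinary Monte Carlo has $k^{-1}$.

One line of research allocates the inner samples more carefully. For smooth and hockey-stick risk functions, antithetic multilevel estimators recover the rate $k^{-1}$; see Giles (2015), Bujok et al. (2015) and, for conditional value at risk, Liang et al. (2026). The probability of a large loss is harder, because its risk function is discontinuous. For this measure, Broadie et al. (2011) obtained $k^{-4/5+\varepsilon}$ by sequential sampling. Giles and Haji-Ali (2019) obtained $k^{-1}\log^2k$ by adaptive multilevel sampling; see also Haji-Ali et al. (2022). Xu and Wang (2026) reached the same order by preintegration.

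A second line shares inner samples among scenarios, through regression (Broadie et al. 2015), kernel smoothing (Hong et al. 2017) or likelihood ratios (Feng and Song 2020). Zhang et al. (2017) and Zhang et al. (2022) showed that the stochastic mesh of Broadie and Glasserman (2004) attains $k^{-1}$, including for the probability of a large loss. Feng et al. (2022) stated the same rate for the average weight, which avoids the marginal density of the mesh points. These analyses use second or higher moments of the weighted samples. That of Feng et al. (2022) uses fourth moments of the likelihood ratio, inverse moments of its sample average, and smooth joint densities of the loss and the estimation error. The fourth moment can already be infinite in the Black-Scholes model, and in the variance gamma model the second moment can be infinite too (Section 5).

In this paper, we replace moments of the likelihood ratio by moments of its logarithm. Let $a$ and $b$ be the moment orders in the abstract, imposed near the loss threshold as in (2) below. We establish three results for the probability of a large loss.

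1. If $1/a+1/b<1/2$, a multilevel mesh with average weight has MSE $O(k^{-1})$ (Theorem 2). No inverse moment or density smoothness is needed, and the estimator does not use $a$ or $b$.
2. The inequality is sharp. If it fails and the constant in (2) is not too small, no procedure that simulates inner paths from scenarios attains $k^{-1}$ uniformly over the models satisfying (2) (Theorem 3).
3. For bounded payoffs under a margin condition, the minimax MSE is determined up to constants by a conditional tail bound on the average weight (Theorem 4).

Our estimator differs from that of Feng et al. (2022), which can fail badly under these hypotheses (Example 3). Its budget is controlled in expectation. As in the mesh papers above, evaluating weights and payoffs on existing paths is not charged.

Several ingredients are borrowed. Mixture weights go back to Veach and Guibas (1995) and Broadie and Glasserman (2004), weight truncation is studied by Ionides (2008), and the median device is due to Nemirovsky and Yudin (1983). Refinement near the threshold follows Broadie et al. (2011) and Giles and Haji-Ali (2019), and the randomized telescoping sum follows Rhee and Glynn (2015). Chatterjee and Diaconis (2018) showed that the log-likelihood ratio governs the sample size of ordinary importance sampling. Our lower bound is a hypercube argument of Assouad type (Tsybakov 2009). Nguyen (2026) uses randomized continuation and multiscale lower bounds for nested problems with convex penalties and no likelihood ratios.

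Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 gives the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendices.

## 2 PROBLEM FORMULATION

Let $S_0,\dots,S_N$ be a Markov chain of market variables at times $t_0<\dots<t_N$, and let $t_\tau$ be the risk horizon. The scenario is $X=(S_1,\dots,S_\tau)$, with law $\mu$. The inner path is $\mathbf S=(S_{\tau+1},\dots,S_N)$, and its first step is $Y=S_{\tau+1}$. Given $X=x$, the step $Y$ has a known density $f(x,\cdot)$ with respect to a $\sigma$-finite measure $dy$. Given $Y$, the rest of the path is independent of $X$.

The discounted loss $H=h(X,\mathbf S)$, which we call the payoff, is integrable and may be path dependent. The portfolio loss and the risk measure are
$$L=L(X)=\mathbb E[H\mid X],\qquad \alpha=\mathbb E g(L).$$
Except in Section 4.4, we take $g(x)=1\{x\ge c\}$. We write $D=|L-c|$ and $\mathbb E[A;B]=\mathbb E[A1_B]$.

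The marginal density of $Y$, the likelihood ratio and its logarithm are
$$\bar f(y)=\int f(x,y)\mu(dx),\qquad w(x,y)=\frac{f(x,y)}{\bar f(y)},\qquad w=w(X,Y),\qquad \Lambda=\log^+w .$$
Expectations refer to the joint law of $(X,\mathbf S)$. The mesh literature states its conditions with $X$ and $\mathbf S$ independent. We denote that expectation by $\mathbb E_\otimes$, so that $\mathbb E_\otimes w^r=\mathbb E w^{r-1}$.

For $a\in(2,\infty]$ and $b>0$, let
$$G=1+|H|^a+\Lambda^b+\mathbb E[\Lambda^b\mid Y],\qquad \beta_*=b(1-2/a). \tag{1}$$
When $a=\infty$, we drop the term $|H|^a$ and require $|h|\le1$. Let $\mathcal P(a,b,K)$ be the class of models satisfying
$$\mathbb E[G;\,D\le u]\le Ku\quad\text{for all }u>0. \tag{2}$$
Note that $1/a+1/b<1/2$ is equivalent to $\beta_*>2$.

We consider two budgets, indexed by $\theta$. Each charges one unit per simulated scenario.

- Under the **path budget** ($\theta=1/2$), a procedure may start an inner path from any scenario at unit cost. This is the usual accounting and our main case.
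- Under the **completion budget** ($\theta=1$), first steps are free. A procedure may continue a path from any value of $S_{\tau+1}$ at unit cost.

Procedures may be adaptive and randomized, and may know $\mu$, $f$ and $h$. For a class $\mathcal A$ of models, $\mathcal R_\theta(k,\mathcal A)$ denotes the infimum of the worst-case MSE over procedures whose expected budget is at most $k$ throughout $\mathcal A$.

## 3 MULTILEVEL STOCHASTIC MESH METHOD WITH AVERAGE WEIGHT

Let $k=4^J$ with $J\ge1$. Fix a sequence $1=p_0\ge p_1\ge\dots>0$, called the *profile*. For the levels $j=0,\dots,J$, set
$$\epsilon_j=2^{j-J},\qquad R_j=\epsilon_j^{-2},\qquad n_j=2^j-1,\qquad r_j=\lceil p_jR_j\rceil .$$
Level $j$ estimates the loss to accuracy about $\epsilon_j$, so level $0$ is the finest.

A mesh at level $j$ consists of $n_j$ independent parent scenarios $X'_l\sim\mu$ and $R_j$ inner paths $\mathbf S^{(l,i)}$ from each parent. Let $F_j(y)=\sum_{l=1}^{n_j}f(X'_l,y)$, with $F_0=0$. For a new scenario $x$, the average weight of a mesh point $y$ is $n_jf(x,y)/F_j(y)$. We keep the weights that are at most $n_j$:
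$$L_j^{\rm mesh}(x)=\frac1{R_j}\sum_{l=1}^{n_j}\sum_{i=1}^{R_j}h(x,\mathbf S^{(l,i)})\,\frac{f(x,Y^{(l,i)})}{F_j(Y^{(l,i)})}\,1\{f(x,Y^{(l,i)})\le F_j(Y^{(l,i)})\}.$$
The discarded part is estimated from $r_j$ fresh paths $\mathbf S^{(i)}$ started at $x$:
$$L_j^{\rm own}(x)=\frac1{r_j}\sum_{i=1}^{r_j}h(x,\mathbf S^{(i)})\,1\{f(x,Y^{(i)})>F_j(Y^{(i)})\}.$$
A fresh path needs to be completed only if its indicator equals one.

Let $\hat L_j(x)$ be the median of three independent copies of $L_j^{\rm mesh}(x)+L_j^{\rm own}(x)$, each with its own mesh. All meshes are independent, are generated once, and are shared by all scenarios. Level $0$ has no mesh.

We next decide how far to refine each scenario. Define
$$\rho_j=\frac{r_j}{R_j},\qquad \Sigma=\sum_{j=0}^J\rho_j^{\theta},\qquad \phi(z)=\frac1{(1+z)\log^2(e+z)} .$$
For a scenario $X$, let $I_j=1\{\hat L_j(X)\ge c\}$ and $P_J=1$. For $j=J-1,\dots,0$, let
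$$Q_j=\frac{\epsilon_j}{\Sigma\rho_j^\theta}\,\phi\!\left(\frac{|\hat L_{j+1}(X)-c|}{\epsilon_j}\right),\qquad P_j=\min\{P_{j+1},Q_j\}.$$
Draw an independent uniform variable $U$ on $(0,1)$. Evaluate the levels $J,J-1,\dots$ for as long as $U\le P_j$, and return
$$Z=I_J+\sum_{j=0}^{J-1}\frac{1\{U\le P_j\}}{P_j}\,(I_j-I_{j+1}). \tag{3}$$
The risk estimator $\hat\alpha_k$ is the average of $Z$ over $k$ independent scenarios. The marginal density $\bar f$ is never evaluated.

## 4 ANALYSIS

### 4.1 Analysis for $\hat L_j$

For a pair $(X,\mathbf S)$ independent of the parents, define
$$M_j=\{f(X,Y)>F_j(Y)\},\qquad \sigma_j^2(x)=1+\mathbb E[H^2\mid X=x]+\frac{\mathbb E[H^21_{M_j}\mid X=x]}{p_j}.$$
Thus $M_j$ is the event that the average weight is too large to be kept. The definition makes sense for every $j\ge0$ and does not involve $k$.

**Assumption 1** There are $q\in(2,3]$ and $K_1<\infty$ such that $\mathbb E[\sigma_j(X)^q;D\le u]\le K_1u$ for all $j\ge0$ and $u>0$.

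The first lemma bounds the error of the loss estimator without any moment of the weights.

**Lemma 1** Let $T_j=\max\{1,|\hat L_j(X)-L|/\epsilon_j\}$. For $2<q\le3$,
$$\mathbb E[T_j^q\mid X]\le 11\,\sigma_j(X)^q .$$

The second lemma gives sufficient conditions for Assumption 1.

**Lemma 2** Suppose that $p_j\ge c_0(j+1)^{-\beta}$ for all $j$, where $c_0,\beta>0$. Assumption 1 holds in each of the following cases, with constants that depend only on those in the hypotheses.

(i) The model belongs to $\mathcal P(a,b,K)$ and $\beta<\beta_*$.

(ii) $\mathbb E_\otimes w^2<\infty$, and for some finite $a>2$, $\mathbb E[1+|H|^a+|H|^3w^2;D\le u]\le Ku$ for all $u>0$.

Case (ii) connects our results with Feng et al. (2022). Their Assumption 1, applied with a single mesh path, bounds $\mathbb E_\otimes[1+|Hw-L|^3;D\le u]$ by a multiple of $u$. For bounded payoffs, this bound and their condition $\mathbb E_\otimes w^4<\infty$ imply (ii). For unbounded payoffs, (ii) also asks for $\mathbb E_\otimes[|Hw|^3;D\le u]=O(u)$ at large $u$ and for the stated moment of $H$.

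### 4.2 Analysis for $\hat\alpha_k$

Write $\Psi_\theta(J)=\sum_{j=0}^Jp_j^\theta$.

**Theorem 1** Suppose that Assumption 1 holds. If $\theta=1$, suppose also that $\mathbb P(M_j\mid X)\le K_2p_j$ almost surely for all $j$. Then the expected budget of $\hat\alpha_k$, of the type indexed by $\theta$, is at most $Ck$, and
$$\mathrm{MSE}(\hat\alpha_k)\le \frac{C\,\Psi_\theta(J)^2}{k}.$$
The constant $C$ depends only on $q$, $K_1$ and, if $\theta=1$, on $K_2$.

The mesh errors are correlated across scenarios, but they cancel in the conditional mean of (3). Each level then contributes about $p_j^\theta$ to the root of the product of variance and cost. A summable contribution gives our main result.

**Theorem 2** Let $\theta=1/2$ and $p_j=(j+1)^{-2}\log^{-3}(e+j)$. Suppose that either

1. the model belongs to $\mathcal P(a,b,K)$ with $1/a+1/b<1/2$, or
2. the moment conditions of Lemma 2 (ii) hold.

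Then the expected path budget is at most $Ck$, and
$$\mathrm{MSE}(\hat\alpha_k)\le C/k .$$
In the first case, $C$ depends only on $a$, $b$ and $K$.

**Corollary 1** Suppose that $\mathbb E|H|^a<\infty$ and $\mathbb E\Lambda^b<\infty$, where $a<\infty$ and $1/a+1/b<1/2$. The conclusion of Theorem 2 holds, with $C$ depending on the model and on $c$, whenever
$$\limsup_{u\downarrow0}\,u^{-1}\,\mathbb E[G;|L-c|\le u]<\infty .$$
This includes every $c$ near which the measure $\mathbb E[G;L\in d\ell]$ has a bounded density. It also includes Lebesgue-almost every $c$, with no further assumption.

For a bounded payoff, Corollary 1 needs only $\mathbb E(\log^+w)^{2+\delta}<\infty$ for some $\delta>0$.

The method also evaluates fewer weights. A single mesh with $k$ scenarios and $k$ paths evaluates $k^2$ of them. With $\theta=1/2$, our estimator evaluates $O(k^{3/2}\log k)$ on average under Assumption 1. In Theorem 2 this can be reduced to $O(k^{1+\gamma})$ for any fixed $\gamma>0$; see Appendix A.3.

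### 4.3 Lower Bounds

The next theorem shows that the condition $1/a+1/b<1/2$ cannot be relaxed.

**Theorem 3** Suppose that $a\in(2,\infty]$, $b>0$ and $1/a+1/b\ge1/2$, so that $0<\beta_*\le2$. There is $K_0=K_0(b)$ with the following property. For every $K\ge K_0$ and $\delta>0$, there is $C$ such that, for all large $k$,
$$C^{-1}\lambda(k)\le k\,\mathcal R_{1/2}\big(k,\mathcal P(a,b,K)\big)\le C(\log k)^{2-\beta_*+\delta}.$$
Here $\lambda(k)=(\log\log k)^2$ if $\beta_*=2$, and $\lambda(k)=(\log k)^{2-\beta_*}$ if $\beta_*<2$.

For bounded payoffs, Theorem 1 is optimal up to constants. Let $\mathcal C(p)$ be the class of models with
$$|h|\le1,\qquad \mathbb P(D\le u)\le 8u\ \ (u>0),\qquad \mathbb P(M_j\mid X)\le8p_j\ \text{ a.s. }(j\ge0).$$

**Theorem 4** There are absolute constants $C$ and $k_0$ such that, for every profile with $p_j\ge2^{-j/4}$ for all $j$, both $\theta\in\{1/2,1\}$ and all $k\ge k_0$,
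$$\frac{\Psi_\theta(\lfloor\log_4k\rfloor)^2}{Ck}\le\mathcal R_\theta\big(k,\mathcal C(p)\big)\le\frac{C\,\Psi_\theta(\lfloor\log_4k\rfloor)^2}{k}.$$

On these classes, the rate $k^{-1}$ is attainable under the path budget exactly when $\sum_j\sqrt{p_j}<\infty$. Under the completion budget, it is attainable exactly when $\sum_jp_j<\infty$. The profile $p_j\equiv1$ places no restriction on the weights and gives the order $k^{-1}\log^2k$ of Giles and Haji-Ali (2019).

Both lower bounds are worst-case statements at a given threshold, and the hard models depend on $k$. We do not claim that the almost-everywhere part of Corollary 1 is sharp.

### 4.4 Smooth and Hockey-Stick Risk Functions

The other two risk functions in Feng et al. (2022) need no weights. This follows from the known antithetic construction (Giles 2015; Bujok et al. 2015; Rhee and Glynn 2015). We record it for completeness and do not claim it as new.

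**Proposition 1** Suppose that either (i) $g'$ is Lipschitz and $\mathbb EH^4<\infty$, or (ii) $g(x)=(x-c)^+$, $\mathbb E|H|^a<\infty$ for some finite $a>2$, and $\mathbb P(D\le u)\le Ku$ for all $u>0$. Then there is an unbiased estimator of $\alpha$ with expected path budget $O(k)$ and MSE $O(k^{-1})$.

## 5 EXAMPLES

The examples in this section are analytical. The condition on $\Lambda$ can be checked without knowing $\bar f$. If $Y\in\mathbb R^d$ and $dy$ is Lebesgue measure, then
$$\Lambda\le\log^+f(X,Y)+\log^+\frac1{\bar f(Y)},\qquad \mathbb P\big(\bar f(Y)<e^{-s}\big)\le\mathbb P\big(|Y|>e^{s/(2d)}\big)+C_de^{-s/2}.$$
Hence $\mathbb E\Lambda^b<\infty$ whenever $\log^+f(X,Y)$ and $\log^+|Y|$ have finite moments of order $b$.

**Example 1** In the one-asset Black-Scholes model, let $\varrho^2=t_\tau/t_{\tau+1}$. Diagonalizing the bivariate normal density gives
$$\log w=-\tfrac12\log(1-\varrho^2)+\tfrac{\varrho}{2}(N_1^2-N_2^2),$$
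where $N_1$ and $N_2$ are independent standard normal variables under the joint law. Thus $\mathbb E_\otimes w^4<\infty$ only if $\varrho^2<1/9$. A one-month horizon with daily monitoring has $\varrho^2=21/22$.

In contrast, $\Lambda$ has all moments, so Corollary 1 applies to every payoff of polynomial growth. For a portfolio of long European calls, $L$ has a continuous, strictly negative derivative in $S_\tau$, and $\mathbb E[G\mid S_\tau]$ is locally bounded. The rate $k^{-1}$ then holds at every threshold in the range of $L$.

**Example 2** Consider the variance gamma model (Madan et al. 1998) with variance rate $\nu$ and time step $\Delta t<\nu/2$. The log-return density has a singularity of order $|z|^{2\Delta t/\nu-1}$. Hence $\mathbb E_\otimes w^r=\infty$ for $r\ge(1-2\Delta t/\nu)^{-1}$. With $\nu=0.2$ and $\Delta t=1/252$, even the moment of order $1.05$ is infinite.

By the criterion above, $\Lambda$ still has all moments. Corollary 1 therefore gives the rate $k^{-1}$ at almost every threshold for any payoff with a moment of order above two.

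**Example 3** A single mesh does not suffice under (2). Let $X=Y$ take the values $i\ge2$ with probabilities $\mu_i\propto1/(i\log^{b+2}i)$, where $b>2$. Let $h\equiv1$ and $c=1/2$. Then $\alpha=1$ and $\mathbb E\Lambda^b<\infty$, so Theorem 2 applies.

Consider a single mesh of $m$ independent paths, with exact weights or with the average weights of Feng et al. (2022), reading $0/0$ as $0$. It estimates the loss as zero in every scenario whose state is absent from the mesh. Its absolute bias is therefore at least
$$\sum_{i\ge m}\mu_i(1-\mu_i)^m\asymp(\log m)^{-b-1},$$
whatever the number of scenarios.

## 6 CONCLUSIONS

We have proposed a multilevel stochastic mesh with average weight for the probability of a large loss. Under the local moment condition (2) with $1/a+1/b<1/2$, its MSE is of order $k^{-1}$ in the expected number of simulated scenarios and paths. For a uniform guarantee, this condition on $a$ and $b$ is also necessary. The results concern rates in the simulation budget. We have not optimized the constants or tested the method numerically.

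## A APPENDICES

Throughout, $C$ denotes a constant that may change from line to line.

### A.1 Proof of Lemma 1

Fix $x$ with $\sigma_j(x)<\infty$, and write $f=f(x,y)$ and $F=F_j(y)$. Let $h_r(y)=\mathbb E[h(x,\mathbf S)^r\mid Y=y]$ for $r=1,2$.

Condition on the parents of one mesh. All paths are then independent, and the densities of the mesh points sum to $R_jF$. Since $f\le F=0$ forces $f=0$, the two conditional means are
$$\int h_1f\,1\{f\le F\}\,dy\qquad\text{and}\qquad\int h_1f\,1\{f>F\}\,dy .$$
They add up to $L(x)$. The two conditional variances are at most
$$\frac1{R_j}\int h_2\frac{f^2}{F}1\{f\le F\}\,dy\le\frac{\mathbb E[H^2\mid X=x]}{R_j}\qquad\text{and}\qquad\frac1{r_j}\int h_2f\,1\{f>F\}\,dy .$$
Average over the parents and use $r_j\ge p_jR_j$. One copy of $L_j^{\rm mesh}(x)+L_j^{\rm own}(x)$ then has MSE at most $\epsilon_j^2\sigma_j^2(x)$.

If the median has error at least $t\epsilon_j\sigma_j(x)$, so do two of the three independent copies. By Chebyshev's inequality, this has probability at most $3t^{-4}$. Therefore
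$$\mathbb E\left[\left(\frac{|\hat L_j(x)-L(x)|}{\epsilon_j\sigma_j(x)}\right)^q\right]\le1+\int_1^\infty3qt^{q-5}\,dt\le10 .$$
The lemma follows because $\sigma_j\ge1$. ∎

### A.2 Proof of Lemma 2

Take $2<q<\min\{a,3\}$. In both cases, $\mathbb E[1+|H|^q;D\le u]\le Cu$. By the conditional Jensen inequality, it suffices to show that
$$\mathbb E[|H|^q1_{M_j};D\le u]\le Cu\,p_j^{q/2}. \tag{4}$$
This is immediate for $j\le4$. Let $n=n_j\ge16$ and $t=\sqrt n$, so that $t\le n/4$. Note that $M_j=\{\sum_lw(X'_l,Y)<w\}$, and that $w(X'_l,y)$ has mean one whenever $\bar f(y)>0$.

(i) The conditional law of $X$ given $Y=y$ is $w(x,y)\mu(dx)$. Let $\eta(y)=\mathbb P(w>t\mid Y=y)$. The independent variables $w(X'_l,y)1\{w(X'_l,y)\le t\}$ have mean $1-\eta(y)$ and second moment at most $t$. If $\eta(y)\le1/2$, Chebyshev's inequality shows that their sum is below $n/4$ with probability at most $16t/n$. Hence
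$$\begin{aligned}\mathbb P(M_j\mid X,\mathbf S)&\le1\{w>t\}+2\eta(Y)+\frac{16}{\sqrt n}\\&\le\frac{\Lambda^b+2\mathbb E[\Lambda^b\mid Y]}{(\log t)^b}+\frac{16}{\sqrt n}\le\frac{CG}{(j+1)^b}.\end{aligned}$$
By (2), $\mathbb P(M_j,D\le u)\le Cu(j+1)^{-b}$. Hölder's inequality now gives
$$\mathbb E[|H|^q1_{M_j};D\le u]\le Cu\,(j+1)^{-b(1-q/a)}.$$
Since $\beta<b(1-2/a)$, we can choose $q$ so close to $2$ that $b(1-q/a)\ge\beta q/2$. This proves (4).

(ii) For every $x$, the bound $f(x,y)\le t\bar f(y)$ on $\{w(x,y)\le t\}$ and Chebyshev's inequality give
$$\mathbb P(M_j,\,w\le t\mid X=x)\le t\int\bar f(y)\,\mathbb P\Big(\sum_lw(X'_l,y)<\frac n2\Big)dy\le\frac{4\,\mathbb E_\otimes w^2}{\sqrt n}.$$
By Hölder's inequality, the event $\{w\le t\}$ contributes at most $Cu\,n^{-(1-q/a)/2}$ to the left side of (4). On the complement,
$$|H|^q1\{w>t\}\le t^{-1}|H|^qw\le t^{-1}\big(|H|^3w^2+|H|^{2q-3}\big).$$
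As $0<2q-3\le a$, this contributes at most $Cu\,n^{-1/2}$. Both contributions decay geometrically in $j$, which proves (4). ∎

### A.3 Proofs of Theorems 1 and 2 and Corollary 1

We first establish an elementary bound.

**Lemma 3** Let $q>2$ and $T\ge1$, and suppose that $\mathbb E[T^q;D\le u]\le K'u$ for all $u>0$. Then, for all $\epsilon>0$,
$$\mathbb E[T^{q/2};D\le\epsilon T]\le C_qK'\epsilon .$$

*Proof.* The event $\{2^i\le T<2^{i+1}\}$ contributes at most
$$2^{-iq/2}\,\mathbb E[T^q;D\le2^{i+1}\epsilon]\le2K'\epsilon\,2^{i(1-q/2)}.$$
Sum over $i\ge0$. ∎

By Lemma 1 and Assumption 1, Lemma 3 applies to each $T_j$ and to the maximum of any two of them. Assumption 1 also gives $\mathbb P(D\le u)\le K_1u$. For the analysis, suppose that every level is generated for every scenario, whether or not it is used.

*Bias.* Let $\mathcal G$ be generated by $X$, the meshes and all fresh paths. Put $W_j=1\{U\le P_j\}/P_j$. Since $\mathbb E[W_j\mid\mathcal G]=1$, the sum (3) telescopes and $\mathbb E[Z\mid\mathcal G]=I_0$.

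Level $0$ uses no mesh. Given the meshes, the $k$ copies of $Z$ are therefore independent and identically distributed, with the deterministic mean $\alpha_0=\mathbb EI_0$. Consequently,
$$\mathrm{MSE}(\hat\alpha_k)=(\alpha_0-\alpha)^2+\frac{\mathrm{Var}(I_0)+\mathbb E(Z-I_0)^2}{k}. \tag{5}$$
If $I_0\ne1\{L\ge c\}$, then $D\le\epsilon_0T_0$. Lemma 3 gives $|\alpha_0-\alpha|\le C\epsilon_0=Ck^{-1/2}$.

*Variance.* Summation by parts, with $W_J=1$, gives
$$Z-I_0=\sum_{j=0}^{J-1}(W_j-W_{j+1})(I_0-I_{j+1}).$$
We have $\mathbb E[W_iW_j\mid\mathcal G]=1/P_{\max\{i,j\}}$. Thus the increments $W_j-W_{j+1}$ are conditionally orthogonal, with second moments $1/P_j-1/P_{j+1}\le1/Q_j$. Hence
$$\mathbb E(Z-I_0)^2\le\sum_{j=0}^{J-1}\mathbb E\big[Q_j^{-1};\,I_0\ne I_{j+1}\big].$$

Fix $j$ and put $T=\max\{T_0,T_{j+1}\}$. Both $\hat L_0(X)$ and $\hat L_{j+1}(X)$ are within $2\epsilon_jT$ of $L$. If $I_0\ne I_{j+1}$, then $c$ lies between them, so
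$$D\le2\epsilon_jT\qquad\text{and}\qquad|\hat L_{j+1}(X)-c|\le4\epsilon_jT .$$
The function $\phi$ is decreasing, and $1/\phi(4T)\le CT^{q/2}$ because $q>2$. Lemma 3 yields
$$\mathbb E\big[Q_j^{-1};I_0\ne I_{j+1}\big]\le\frac{C\Sigma\rho_j^\theta}{\epsilon_j}\,\mathbb E[T^{q/2};D\le2\epsilon_jT]\le C\Sigma\rho_j^\theta .$$
Summing over $j$ gives $\mathbb E(Z-I_0)^2\le C\Sigma^2$. Since $p_j\le\rho_j\le p_j+\epsilon_j^2$, we have
$$1\le\Sigma\le\Psi_\theta(J)+2\le3\Psi_\theta(J).$$
The MSE bound now follows from (5).

*Budget.* The meshes cost $3\sum_jn_j(1+R_j)\le12k$. The $k$ scenarios and their fresh paths at level $J$ cost at most $4k$.

Let $j<J$. Either $D\le4\epsilon_jT_{j+1}$, which has probability at most $C\epsilon_j$ by Lemma 3, or $|\hat L_{j+1}(X)-c|\ge D/2$. Moreover,
$$\mathbb E\,\phi\Big(\frac D{2\epsilon_j}\Big)=\int_0^\infty|\phi'(z)|\,\mathbb P(D\le2\epsilon_jz)\,dz\le2K_1\epsilon_j\int_0^\infty\phi(z)\,dz\le C\epsilon_j .$$
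Since $\phi\le1$, it follows that
$$\mathbb P(U\le P_j)\le\mathbb EQ_j\le\frac{C\epsilon_j^2}{\Sigma\rho_j^\theta}. \tag{6}$$

An evaluation of level $j$ starts $3r_j=3\rho_j/\epsilon_j^2$ paths. For $\theta=1/2$, the expected number of these paths per scenario is at most $C\sum_j\rho_j^{1/2}/\Sigma\le C$.

For $\theta=1$, note that given $X$, the event $\{U\le P_j\}$ is independent of the meshes and paths of level $j$. Each fresh path is completed with conditional probability $\mathbb P(M_j\mid X)\le K_2\rho_j$. The expected number of completions per scenario is thus at most $C\sum_j\rho_j/\Sigma\le C$. This proves Theorem 1. ∎

*Proof of Theorem 2.* The profile satisfies $\sum_j\sqrt{p_j}<\infty$. It also satisfies $p_j\ge c_0(j+1)^{-\beta}$ for every $\beta>2$, with $c_0=c_0(\beta)$. In the first case choose $\beta\in(2,\beta_*)$, and in the second choose $\beta=3$. Apply Lemma 2 and Theorem 1. ∎

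*Proof of Corollary 1.* Here $\mathbb EG<\infty$, so the local condition implies (2) for some $K$. The function $\ell\mapsto\mathbb E[G;L\le\ell]$ is monotone, hence differentiable almost everywhere. The local condition holds at every point of differentiability. ∎

*Number of weight evaluations.* Let $\theta=1/2$. Computing $F_j$ at the mesh points takes $3n_j^2R_j\le3k$ evaluations of $f$ per level. Evaluating level $j$ for one scenario takes at most $6(n_j+1)R_j$. By (6), the expected total is at most
$$Ck\sum_{j=0}^J(n_j+1)\rho_j^{-1/2}.$$
Since $\rho_j\ge\epsilon_j^2$, this is $O(k^{3/2}\log k)$.

Now replace $n_j$ by $2^{\lceil\gamma j\rceil}-1$ for a fixed $\gamma\in(0,1]$. Only the constants change in Lemma 2 and Theorem 2. With the profile of Theorem 2, the bound $\rho_j\ge p_j$ shows that the total is $O(k^{1+\gamma/2}\log^2k)=O(k^{1+\gamma})$.

### A.4 Proofs of Theorems 3 and 4

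*Upper bounds.* For Theorem 3, take $p_j=(j+1)^{-\beta}$ with $\max\{0,\beta_*-\delta\}<\beta<\beta_*$. Lemma 2 (i) applies, and $\Psi_{1/2}(J)^2\le CJ^{2-\beta}$.

For Theorem 4, every model in $\mathcal C(p)$ has $\sigma_j^2\le10$. Thus the hypotheses of Theorem 1 hold with $q=3$ and absolute constants.

In both cases, run the estimator with the largest $J$ for which the budget bound $C4^J$ is at most $k$.

*A family of hard models.* Fix $\theta$, an exponent $a\in(2,\infty]$, a profile with $p_j\ge2^{-j/4}$, and $k\ge256$. Let $J=\lfloor\log_4k\rfloor$, $J'=\lfloor J/4\rfloor$ and $\kappa=\theta-1/a\in(0,1]$. For $i=1,\dots,J'$, put
$$\pi_i=\frac{p_{8i}}2,\qquad\Gamma=\sum_{i=1}^{J'}\pi_i^\kappa,\qquad v=\frac\Gamma{4k},\qquad\Delta_i=2^i\sqrt v,\qquad d_i=\lceil4^i\pi_i^{-\kappa}\rceil .$$
Using $\Gamma\le J'$, $2\sqrt{J'}\le2^{J'}$ and $2^{4J'}\le\sqrt k$, we obtain
$$2^{-2i-1}\le\pi_i\le\tfrac12,\qquad d_i\le2^{4i+1},\qquad2^{3i+1}\sqrt v\le\tfrac12 . \tag{7}$$
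In particular, $\sum_i\Delta_i\le1/2$ and $\delta_i:=\Delta_i\pi_i^{1/a-1}\le1/2$.

The chain is $(X,Y,V)$. Both $X$ and $Y$ take values in the set consisting of $0$ and the pairs $(i,l)$ with $i\le J'$ and $l\le d_i$. The model is indexed by signs $\xi_{il}\in\{-1,1\}$, as follows.

- The scenario law is $\mu(i,l)=\Delta_i/d_i$. The remaining mass, at least $1/2$, is at $0$.
- From $X=(i,l)$, the chain moves to $Y=(i,l)$ with probability $\pi_i$, and otherwise to $Y=0$.
- From $X=0$, it moves to $Y=(i,l)$ with probability $2^{-i}\pi_i/d_i$, and otherwise to $Y=0$.
- If $Y=0$, then $V=0$. If $Y=(i,l)$, then $V\in\{-1,1\}$ has mean $\xi_{il}\delta_i$.
- The payoff is $h=-1$ if $X=0$, and $h=\pi_i^{-1/a}V$ if $X=(i,l)$. The threshold is $c=0$.

None of $\mu$, $f$ and $h$ depends on the signs, and $f(x,0)\ge1/2$ for every $x$. We have $L(0)=-1$ and $L(i,l)=\xi_{il}\Delta_i$. Therefore
$$\mathbb P(D\le u)\le2u,\qquad\alpha=\sum_{i,l}\frac{\Delta_i}{d_i}\cdot\frac{1+\xi_{il}}2 .$$
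Also, $\mathbb E[|H|^a\mid X]=1$ if $a<\infty$, and $|h|\le1$ if $a=\infty$.

**Lemma 4** If a procedure has expected budget of type $\theta$ at most $k$ for every choice of signs, then its MSE is at least $\Gamma^2/(64k)$ for some choice of signs.

*Proof.* Give the signs independent uniform priors. The likelihood of any observed history is a term free of the signs times a product of factors $1+\xi_{il}\delta_iV$. Thus the signs remain independent under the posterior, including when the procedure stops.

The posterior mean of $\xi_{il}$ is a bounded martingale starting at zero. It changes only when $V$ is observed from $Y=(i,l)$, and it then moves from $z$ to $(z+\delta_iV)/(1+z\delta_iV)$. The conditional second moment of this increment is
$$\frac{\delta_i^2(1-z^2)^2}{1-z^2\delta_i^2}\le\delta_i^2 .$$
Let $O_{il}$ be the number of such observations, and let $O_i=\sum_lO_{il}$. The expected final posterior variance of $\xi_{il}$ is at least $1-\delta_i^2\,\mathbb EO_{il}$. Hence the Bayes risk is at least
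$$\frac14\sum_i\left[\frac{\Delta_i^2}{d_i}-\frac{\Delta_i^2\delta_i^2}{d_i^2}\,\mathbb EO_i\right]=\frac14\sum_i\Big[v_i\pi_i^\kappa-v_i^2\pi_i^{2\theta-2}\,\mathbb EO_i\Big], \tag{8}$$
where $v_i=\Delta_i^2/(d_i\pi_i^\kappa)\in[v/2,v]$.

Under the completion budget, $\sum_i\mathbb EO_i\le k$. Under the path budget, a path from $(i,l)$ increases $\sum_iO_i/\pi_i$ by one on average. A path from $0$ increases it by $\sum_i2^{-i}\le1$ on average. In both cases,
$$\sum_i\pi_i^{2\theta-2}\,\mathbb EO_i\le k .$$
Thus (8) is at least $\frac14(v\Gamma/2-v^2k)=\Gamma^2/(64k)$. ∎

*Lower bound in Theorem 3.* Take $\theta=1/2$ and $p_j=\max\{(j+1)^{-b},2^{-j/4}\}$. We check that the hard models satisfy (2).

Since $\bar f\ge f(0,\cdot)/2$ and $\bar f(0)\ge1/2$, we have $w\le2$ unless $X=Y=(i,l)$. In that case, $w\le2^{i+1}d_i\le2^{5i+2}$. By (7),
$$\mathbb P\big(X=(i,l)\mid Y=(i,l)\big)\le2^{i+1}\Delta_i\le2^{-i}.$$
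It follows that
$$\mathbb E[\Lambda^b\mid X]\le1+\max_i(5i+2)^b\pi_i,\qquad\mathbb E[\Lambda^b\mid Y]\le1+\max_i(5i+2)^b2^{-i}.$$
Both bounds are at most a constant depending only on $b$, and hence so is $\mathbb E[G\mid X]$. Together with $\mathbb P(D\le u)\le2u$, this gives (2) with some $K_0(b)$.

Finally, $b\kappa=\beta_*/2$, so $\Gamma\ge C^{-1}\sum_{i\le J'}i^{-\beta_*/2}$. Since $J'\asymp\log k$, Lemma 4 gives the claim. ∎

*Lower bound in Theorem 4.* Take $a=\infty$, so that $\kappa=\theta$. We check that $\mathbb P(M_j\mid X)\le8p_j$. This is trivial for $j\le1$, so let $j\ge2$ and $n=n_j\ge3$.

The event $M_j$ cannot occur at $Y=0$, because $F_j(0)\ge3/2$. Let $B$ be the number of parents equal to $0$. It is binomial with mean at least $n/2$ and variance at most $n/4$.

If $X=0$, then $M_j$ requires $B=0$. This has probability at most $2^{-n}\le p_j$.

If $X=(i,l)$, then $M_j$ requires both $Y=(i,l)$ and $B<2^id_i$. There are two cases.

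- If $n\ge2^{i+2}d_i$, Chebyshev's inequality bounds the probability by $\mathbb P(B<n/4)\le4/n\le8p_j$.
- Otherwise, $2^{j-1}\le n<2^{5i+3}$. Then $j\le5i+3\le8i$, and the probability is at most $\pi_i\le p_j$.

Thus the hard models belong to $\mathcal C(p)$. Since the profile is nonincreasing, $J\le8J'+7$ and $\Gamma\ge\pi_1\ge1/8$, we have
$$\Psi_\theta(J)\le8+8\sum_{i=1}^{J'}p_{8i}^\theta\le8+16\Gamma\le80\Gamma .$$
Lemma 4 completes the proof. ∎

### A.5 Proof of Proposition 1

Let $\bar H_\ell$ be the mean of $2^\ell$ inner payoffs from one scenario, and let $\bar H'$ and $\bar H''$ be the means of its two halves. Put $\Xi_0=g(\bar H_0)$ and, for $\ell\ge1$,
$$\Xi_\ell=g(\bar H_\ell)-\tfrac12\big(g(\bar H')+g(\bar H'')\big),\qquad e_\ell=\max\{|\bar H'-L|,|\bar H''-L|\}.$$
The Marcinkiewicz-Zygmund inequality, applied conditionally on $X$, gives $\|e_\ell\|_a\le C2^{-\ell/2}$, where $a=4$ in case (i).

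In case (i), $|\Xi_\ell|\le Ce_\ell^2$. In case (ii), $|\Xi_\ell|\le e_\ell1\{D\le e_\ell\}$, so for every $u>0$,
$$\mathbb E\Xi_\ell^2\le\|e_\ell\|_a^2(Ku)^{1-2/a}+u^{2-a}\|e_\ell\|_a^a .$$
Take $u=2^{-\ell/4}$. In both cases, $\mathbb E\Xi_\ell^2\le C2^{-(1+2\zeta)\ell}$ for some $\zeta>0$.

Since $\bar H_\ell\to L$ in $L^2$, we have $\sum_\ell\mathbb E\Xi_\ell=\lim_\ell\mathbb Eg(\bar H_\ell)=\alpha$. Draw $\ell$ with probability proportional to $2^{-(1+\zeta)\ell}$, and divide $\Xi_\ell$ by that probability. The result is unbiased and has finite variance and finite expected cost. Average $k$ independent copies. ∎
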